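# A Short Proof of Constant-Factor Approximation for $W_p$ Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two probability distributions on $n$ points of an arbitrary metric space. Agarwal, Chubet, Raghvendra and Yao gave a randomized algorithm that, for every $p\in[1,\infty]$, finds a $(4+\varepsilon)$-approximate $W_p$ transport plan in $O(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U)$ time. Here $\Delta$ is the spread and $\log U$ is the bit length of the masses. We give a simpler proof. It splits one support into arbitrary blocks, joins each point of the other support to its nearest point in every block, and computes one minimum-cost flow. It needs no sampling, no distance scales and no separate algorithm for $p=\infty$. The resulting algorithm is deterministic and achieves the factor $3+\varepsilon$ within the same time bound.

## 1 Introduction

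The input consists of probability distributions $\mu$ and $\nu$ whose supports $A$ and $B$ are finite subsets of a metric space $(X,\mathsf d)$. Put $n=|A|+|B|$. A *transport plan* is a function $\sigma\colon A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its costs are

$$
w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p}\quad(1\le p<\infty),
\qquad
w_\infty(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).
$$

The minimum of $w_p$ over all plans is $W_p(\mu,\nu)$. A plan is *$\alpha$-approximate* if $w_p(\sigma)\le\alpha W_p(\mu,\nu)$.

The *spread* $\Delta$ is the diameter of $A\cup B$ divided by its smallest nonzero distance. Masses are integer multiples of $1/U$, as exact integer flow solvers require. The parameter $U$ affects only the running time of the solver, and our two lemmas hold for arbitrary real masses. Distance evaluations and arithmetic operations, including powers and rounding, take unit time. Logarithms in time bounds are taken to be at least $1$.

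**Related work.** For constant $p\ge 2$, Lahn et al. (2025) gave an $O(\log n)$-approximation in $O(n^2\log U\log\Delta\log n)$ time. The main theorem of Agarwal et al. (2026, Theorem 1.1) gives a $(4+\varepsilon)$-approximate plan for every $p\in[1,\infty]$. Their algorithm is Las Vegas and, with probability at least $1-1/n$, takes time

$$
O\big(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U\big).\tag{1}
$$

Their proof builds a random two-level clustering at $O(\varepsilon^{-1}\log\Delta)$ radii. It bounds the number of clusters containing a point, bounds the stretch of a distance induced by the clusters, and encodes that distance in a directed graph. Finite $p$ is then handled by minimum-cost flow, and $p=\infty$ by maximum flows at different radii.

Andoni et al. (2026) construct bounded-hop spanners from nearest-neighbor queries, also using randomization and distance scales, and apply minimum-cost flow to them. They aim at subquadratic time, and their approximation factor carries an unspecified constant.

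**Our results.** The following theorem implies the main theorem of Agarwal et al., since its running time is within (1).

**Theorem 1.1.** *For every $p\in[1,\infty]$ and $\varepsilon\in(0,1]$, a $(3+\varepsilon)$-approximate $W_p$ transport plan between $\mu$ and $\nu$ can be computed deterministically in time*

$$
O\big(n^2+n^{3/2+o(1)}\,\varepsilon^{-1}\log\Delta\,\log U\big).
$$

*The bound does not depend on $p$.*

Like the original proof, ours calls an almost-linear-time flow solver. This is its only non-elementary ingredient. Applied directly to $A\times B$, the solver would face up to $\Theta(n^2)$ edges with costs of about $p\log\Delta$ bits, and it would not apply to $p=\infty$. The work therefore lies in reducing the number of edges and the exponent, and one short lemma does each.

- Lemma 2.1 approximates $\mathsf d^q$ by two-edge paths in a graph with $O(n^{3/2})$ edges. It replaces the clustering, its probabilistic analysis, its stretch analysis and its encoding as a graph.
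- Lemma 3.2 shows that one exponent $q=O(\varepsilon^{-1}\log n)$ serves for every larger $p$. It replaces the two separate cost analyses and the algorithm for $p=\infty$.

Appendix A, which the proof does not use, explains why $3$ is a natural constant. We do not revisit the combinatorial algorithm or the $k$-level data structures of Agarwal et al.

**Sources of the ideas.** Running a flow solver on a sparse directed approximation of $\mathsf d^p$ is the strategy of Agarwal et al. Layered networks for this purpose also appear in Andoni et al. Our blocks come from the deterministic $3$-spanner of Grossman & Parter (2017, Section 3), of which only a part is needed in a metric. The triangle-inequality step is the one in the stretch-$3$ oracle of Thorup & Zwick (2005).

Lemma 3.2 uses the classical exchange argument behind cyclical monotonicity (see De Pascale et al., 2023), and treating bottleneck objectives by rapidly growing costs is folklore. Andoni et al. cap the exponent at $\log U$, which here would cost a second factor of $\log U$. What we add is the combination of these ideas, the unequal weighting of the two edges of a path, and a cap on the exponent that is independent of the masses.

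## 2 Blocks and a Directed Spanner

In this section we build a sparse graph whose path costs approximate a multiple of $\mathsf d^q$. The problem is trivial if $A\cup B$ is a single point. Otherwise, rescale in $O(n^2)$ time so that all nonzero distances in $A\cup B$ lie in $[1,\Delta]$. When $A$ and $B$ serve as vertex sets, we regard them as disjoint.

**Block partition.** Let $s=\lceil\sqrt n\rceil$. Split $B$ arbitrarily into at most $s$ nonempty *blocks*, each of size at most $s$. For each $a\in A$ and each block, fix one point of the block nearest to $a$. One scan of $A\times B$ finds all these points in $O(n^2)$ time.

**Directed spanner.** Fix a real $q\ge1$ and an integer $K\ge1$, and let $\varphi(t)=\lceil Kt^q\rceil$. The graph $G$ has three layers $A$, $H$ and $B$, where $H$ is a second copy of $B$. Its edges are as follows.

1. For each $a\in A$ and each block, let $h\in H$ be the copy of the chosen nearest point. Add the edge $a\to h$ with cost $\varphi(\mathsf d(a,h))$.
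2. For each $h\in H$ and $b\in B$ from the same block, possibly the same point, add the edge $h\to b$ with cost $2\varphi(\mathsf d(h,b)/2)$.

There are at most $(|A|+|B|)s=O(n^{3/2})$ edges. Every pair $(a,b)\in A\times B$ is joined by exactly one directed path, which passes through the point chosen for $a$ in the block of $b$. Let $c(a,b)$ be the cost of this path.

**Lemma 2.1.** *Let $\gamma=3^{1-q}K$ and $\alpha=3(1+1/K)$. For all $(a,b)\in A\times B$,*

$$
\gamma\,\mathsf d(a,b)^q\;\le\;c(a,b)\;\le\;\gamma\,\alpha^q\,\mathsf d(a,b)^q.\tag{2}
$$

*Proof.* Let $a\to h\to b$ be the path. Put $r=\mathsf d(a,b)$, $x=\mathsf d(a,h)$ and $y=\mathsf d(h,b)/2$, so that $c(a,b)=\varphi(x)+2\varphi(y)$.

The triangle inequality gives $x+2y\ge r$. By convexity of $t\mapsto t^q$,

$$
c(a,b)\ge K(x^q+2y^q)\ge3K\Big(\frac{x+2y}{3}\Big)^q\ge\gamma r^q.
$$

Since $h$ is nearest to $a$ in the block of $b$, we have $x\le r$, and hence $y\le(x+r)/2\le r$. Also $\varphi(r)\le(K+1)r^q$, because $r=0$ or $r\ge1$. As $\varphi$ is nondecreasing,

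$$
c(a,b)\le3\varphi(r)\le3(K+1)r^q=\gamma\,3^q(1+1/K)\,r^q\le\gamma\alpha^qr^q.\qquad\square
$$

## 3 Computing the Transport Plan

In this section we compute a plan that is exactly optimal for the cost $c$, and then bound its $W_p$ cost.

### 3.1 One Minimum-Cost Flow

We use the following deterministic version of the algorithm of Chen et al. (2022).

**Theorem 3.1** (van den Brand et al., 2023, Theorem 1.1). *Suppose a directed graph with $m$ edges has integer demands and capacities of absolute value at most $U$, and integer costs of absolute value at most $C$. Then an exact minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log U\log C$ time.*

**Algorithm.** Set

$$
K=\lceil9/\varepsilon\rceil,\qquad q=\min\{\,p,\;K\lceil\log_2n\rceil\,\}.
$$

1. Build $G$ with these parameters. Give each $a\in A$ supply $U\mu(a)$, each $b\in B$ demand $U\nu(b)$, and each edge capacity $U$.
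2. Compute a minimum-cost flow by Theorem 3.1.
3. Decompose the flow into paths $a\to h\to b$. Output the plan $\sigma$, listed by its nonzero entries, in which $U\sigma(a,b)$ is the amount on the path from $a$ to $b$.

For Step 3, process each $h\in H$ in turn. Repeatedly take an incoming and an outgoing edge with positive flow, assign the smaller of the two amounts to the path they form, and subtract it from both edges. Each repetition empties an edge, so there are $O(n^{3/2})$ repetitions in total. Flow conservation at $h$ ensures that all flow is assigned, so $\sigma$ has marginals $\mu$ and $\nu$.

The computed flow has cost $U\sum_{a,b}\sigma(a,b)c(a,b)$. Any plan $\tau$ gives a feasible flow of cost $U\sum_{a,b}\tau(a,b)c(a,b)$, obtained by sending $U\tau(a,b)$ along the path from $a$ to $b$. Hence the flow problem is feasible, and $\sigma$ minimizes $\sum_{a,b}\sigma(a,b)c(a,b)$ over all plans.

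### 3.2 Cost Analysis

For $p=q$, the approximation bound follows at once from (2). For larger $p$, we compare plans one cycle at a time. A simple cycle has at most $n$ edges, and in dimension $n$ the $\ell_q$ and $\ell_p$ norms nearly agree when $q$ is large compared with $\log n$.

**Lemma 3.2.** *Suppose $c$ satisfies (2) with $\gamma>0$ and $\alpha\ge1$, and $\sigma$ minimizes $\sum_{a,b}\sigma(a,b)c(a,b)$ over all plans. Then for every $p\in[q,\infty]$,*

$$
w_p(\sigma)\le\beta\,W_p(\mu,\nu),\qquad\text{where }\beta=\alpha\,n^{1/q-1/p}.
$$

*Proof.* Let $\tau$ be any plan, and let $\rho=\min(\sigma,\tau)$ entrywise. Direct a pair $(a,b)$ from $a$ to $b$ if $\sigma(a,b)>\tau(a,b)$, and from $b$ to $a$ if $\sigma(a,b)<\tau(a,b)$. The two plans have the same marginals, so $|\sigma-\tau|$ is a circulation on these edges. It is therefore a sum of simple directed cycles with weights $\lambda_j>0$.

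Let $M_j$ be the set of pairs on the $j$th cycle directed from $A$ to $B$, and let $N_j$ be the set of its other pairs. Then

$$
\sigma=\rho+\sum_j\lambda_j\mathbf 1_{M_j},\qquad\tau=\rho+\sum_j\lambda_j\mathbf 1_{N_j}.\tag{3}
$$

Each vertex of the $j$th cycle lies in one pair of $M_j$ and one pair of $N_j$. Thus $\sigma-\lambda_j\mathbf 1_{M_j}+\lambda_j\mathbf 1_{N_j}$ has the same marginals as $\sigma$, and it is nonnegative by (3). The optimality of $\sigma$ gives $\sum_{M_j}c\le\sum_{N_j}c$.

For a set $M$ of pairs, let $\|M\|_p$ denote the $\ell_p$ norm of the vector $(\mathsf d(a,b))_{(a,b)\in M}$. The last inequality and (2) give $\|M_j\|_q\le\alpha\|N_j\|_q$. Since $p\ge q$ and $|N_j|\le n$, the standard comparisons between the two norms yield

$$
\|M_j\|_p\le\|M_j\|_q\le\alpha\|N_j\|_q\le\beta\|N_j\|_p.\tag{4}
$$

If $p<\infty$, then (3), (4) and $\beta\ge1$ give

$$
w_p(\sigma)^p=\sum_{a,b}\rho(a,b)\,\mathsf d(a,b)^p+\sum_j\lambda_j\|M_j\|_p^p\;\le\;\beta^p\,w_p(\tau)^p.
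$$

If $p=\infty$, every pair used by $\sigma$ is used by $\tau$ or lies in some $M_j$. Since $\tau$ uses every pair of $N_j$, (4) gives $w_\infty(\sigma)\le\beta w_\infty(\tau)$. Taking $\tau$ optimal completes the proof. $\square$

*Proof of Theorem 1.1.* If $q=p$, then $n^{1/q-1/p}=1$. Otherwise $q=K\lceil\log_2n\rceil$, and $n^{1/q-1/p}\le2^{1/K}\le1+1/K$. In both cases, Lemmas 2.1 and 3.2 bound the approximation factor of the output by

$$
3(1+1/K)^2\le3+9/K\le3+\varepsilon.
$$

Steps 1 and 3 take $O(n^2)$ time. In Step 2 there are $m=O(n^{3/2})$ edges, and their costs are nonnegative integers at most $C=2\lceil K\Delta^q\rceil$. Thus

$$
\log C=O(\log K+q\log\Delta)=O(\varepsilon^{-1}\log n\log\Delta).
$$

By Theorem 3.1, Step 2 takes $n^{3/2+o(1)}\varepsilon^{-1}\log\Delta\log U$ time. $\square$

## A Conditional Hardness Below Factor 3

Agarwal et al. (2026, Appendix A) reduce bipartite perfect matching to approximating $W_\infty$ within a factor below $2$. For the decision problem, their reduction extends to every factor below $3$. It suffices to use the distances $1,2,3$ familiar from the $k$-supplier problem (Hochbaum & Shmoys, 1986).

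**Lemma A.1.** *Suppose that, for some $\delta>0$, a $(3-\delta)$-approximate $W_\infty$ plan between uniform distributions can be computed in $O(n^2)$ time whenever $\Delta\le3$. Then one can decide in $O(n^2)$ time whether an $n$-vertex bipartite graph has a perfect matching.*

*Proof.* We may assume that the sides $A$ and $B$ of the graph have equal size. Put distinct vertices on the same side at distance $2$. Put vertices on opposite sides at distance $1$ if they are adjacent, and at distance $3$ otherwise. Only a triangle with side lengths $1,1,3$ could violate the triangle inequality. No such triangle exists, because two vertices with a common neighbor lie on the same side.

Let $\mu$ and $\nu$ be uniform on $A$ and $B$. Every plan has $w_\infty$ equal to $1$ or $3$. After multiplication by $|A|$, the plans of cost $1$ are exactly the doubly stochastic matrices supported on the edges of the graph. By Birkhoff's theorem, such a matrix exists if and only if the graph has a perfect matching. A $(3-\delta)$-approximate plan therefore has cost $1$ exactly when a perfect matching exists. $\square$
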